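# The Maximum Bias of Concentration Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concentration steps never increase the covariance determinant, but they compound the bias. This paper finds the rate for normal samples of size $n$ in $p$ dimensions, when $p$ and $n/p$ are large and a fraction $\gamma$ of the cases, bounded away from $1/2$, is replaced by outliers. Bias is measured by the largest eigenvalue of the standardized dispersion estimator. From the best possible starting half set, the maximum bias after $k$ steps is $[1+p\{1-(1-2\gamma)^{1/k}\}]^k$, apart from a constant factor and a factor $1+o(1)$ multiplying $p$. The upper and lower bounds hold uniformly in $k$.

For spherical data and fixed $k$ and $\gamma>0$, the median ball estimator has maximum bias of exact order $p^{k+1}$, while the MBA and FCH estimators built from it have exponential bias. Breakdown of the $k$ step DGK estimator takes exactly $k+1$ outliers if $k$ is below about $n/(2p)$, and about $n/(2p)$ outliers otherwise.

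KEY WORDS: breakdown value, C-step, median ball, minimum covariance determinant estimator, outliers.

## 1. INTRODUCTION

In the *replacement model*, $z_1,\dots,z_n$ are iid $N_p(\mu,\Sigma)$, and at most $d$ of these cases are exchanged for arbitrary points that may depend on the sample. The new points are *outliers* and the remaining cases are *clean*. Let $\gamma=d/n$, and let $\lambda_1\ge\cdots\ge\lambda_p$ denote eigenvalues. The *biases* of a location estimator $T$ and a dispersion estimator $C$ are

$$B(T)=(T-\mu)^T\Sigma^{-1}(T-\mu)\quad\text{and}\quad B(C)=\lambda_1(\Sigma^{-1}C).$$

The *maximum bias*, written $\sup B$, is the supremum over all replacements.

A *half set* consists of $h=\lceil n/2\rceil$ cases. Given a set $H_j$ of cases, let $(T_j,C_j)$ be its mean and covariance matrix, with divisor $|H_j|$. A *concentration step* takes $H_{j+1}$ to be the half set with the smallest Mahalanobis distances from $(T_j,C_j)$, ties being broken by case number. Then $(T_k,C_k)$ is the $k$ step *attractor* of $H_0$. A step from a half set either lowers $\det C_j$ or leaves $(T_j,C_j)$ unchanged (Rousseeuw and Van Driessen 1999; see also Hawkins and Olive 1999). Hence the sequence is eventually constant, and $k=\infty$ denotes its limit. The minimum covariance determinant (MCD) estimator of Rousseeuw (1984) uses the half set with the smallest determinant.

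Olive and Hawkins (2008) combine two attractors. The DGK attractor (Devlin, Gnanadesikan and Kettenring 1981) takes $H_0$ to be the whole data set. The median ball (MB) attractor takes $H_0$ to be the half set nearest in Euclidean distance to the coordinatewise median MED. Let $r$ be the median of these Euclidean distances. The MBA estimator of Olive (2004) uses the attractor with the smaller determinant. The FCH estimator does the same, but refuses DGK if its location is farther than $r$ from MED.

Olive and Hawkins give a distance beyond which outliers are exposed by the Euclidean distances from MED, and they describe MB as having similar resistance. This suggests a question. *How far can outliers lead an attractor away from a good start, and how does the answer depend on the number of steps?* The breakdown value does not say, since it only records whether the bias is finite.

To state the answer, put

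$$L=-\log(1-d/h),\qquad F_k(x)=\left[1+x\left(1-e^{-L/k}\right)\right]^k,\qquad F_\infty(x)=e^{Lx}, \tag{1}$$

so that $e^{-L}\approx1-2\gamma$. When $p$ and $n/p$ are large, a clean starting half set has maximum bias at most about $F_k(p)$ after $k$ steps. A single configuration of outliers produces about this much bias from *every* starting half set. For fixed $k$ and $\gamma>0$, each step multiplies the maximum bias by a factor of order $p$. At convergence the advantage of a good start over exact MCD is gone, to first order in the exponent.

The closest earlier work known to us is Rousseeuw and Croux (1994), who derive bias curves for univariate $k$ step M-estimators and find that iteration can change the bias of a scale estimator considerably. Croux, Dehon and Yadine (2010) study a $k$ step version of the spatial sign covariance matrix. The rapid growth of the MCD bias with $p$ is well known; see Adrover and Yohai (2002). Hubert, Rousseeuw and Verdonck (2012) concentrate from several robust starts, while Zhang, Song and Dai (2023) report good simulation results from a depth based subset with no concentration. According to Rousseeuw and Leroy (1987, ch. 7), Donoho (1982) found that the breakdown value of iterative trimming is at most about $1/p$. We have not found earlier bounds on the bias of concentration as a function of $k$.

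Two ideas are borrowed. Kloft and Laskov (2012) drag an online outlier detector along by repeatedly inserting points on its current boundary. Our construction is similar, but all outliers are placed at once, and they stretch the ellipsoid instead of translating it. Controlling all large subsets of the clean sample simultaneously is a standard device in algorithmic robust statistics (Diakonikolas et al. 2019; Steinhardt, Charikar and Valiant 2018).

Section 2 proves the bias formula. Section 3 treats the MB, MBA, FCH and DGK estimators, and Section 4 gives numerical values.

## 2. THE BIAS OF CONCENTRATION

Fix $\gamma_0<1/2$. The letter $K$ denotes a constant that depends only on $\gamma_0$ and may change from line to line. Constants in $O(\cdot)$ have the same dependence unless otherwise stated. Let

$$\delta=p^{-1/2}+(p/n)^{1/2},\qquad q_\pm=(1\pm K_1\delta)p,\qquad p_\pm=(1\pm K_0\delta)p,$$

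where first $K_1$ and then $K_0>K_1$ are chosen sufficiently large. Notice that $\delta p\ge\sqrt p$.

**Assumption (N):** The replacement model holds with $d\le\gamma_0n$ and $\delta\le\delta_0$, where $\delta_0>0$ is a sufficiently small constant depending only on $\gamma_0$.

The results below assume (N) and hold simultaneously on the event in Lemma 1. Concentration is affine equivariant, so we standardize. Let $x_i=\Sigma^{-1/2}(z_i-\mu)$, and let $w_i$ be the standardized cases after replacement. In these coordinates $B(T)=\|T\|^2$ and $B(C)=\lambda_1(C)$. Put $a=1/2-\gamma_0$ and $m=\lfloor an/2\rfloor$. Every half set contains at least $m$ clean cases and omits at least $m$ clean cases. Let $\|\cdot\|_*$ be the sum of the singular values.

**Lemma 1.** There is a constant $\kappa=\kappa(\gamma_0)\in(0,1]$ such that the following hold with probability at least $1-e^{-n/K}$.

a) $\sum_{i=1}^n x_ix_i^T\preceq 9nI$.

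b) $|J|^{-1}\sum_{i\in J}(u^Tx_i-b)^2\ge\kappa(\|u\|^2+b^2)$ for all $u$, $b$ and $|J|\ge m$.

c) $\big\||J|^{-1}\sum_{i\in J}x_ix_i^T-I\big\|_*\le K\delta p$ for all $|J|\ge m$.

d) Let $\epsilon_j=(\kappa\Sigma_{jj})^{1/2}/4$. For every $j$ and every $M\le\gamma_0n$, fewer than half of $z_{M+1,j},\dots,z_{n,j}$ exceed $\mu_j+\epsilon_j$, and fewer than half are below $\mu_j-\epsilon_j$.

**Proof.** We use three standard facts (Boucheron, Lugosi and Massart 2013; Vershynin 2018). A 1-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. An $n\times p$ standard normal matrix has expected operator norm at most $\sqrt n+\sqrt p$. With probability at least $1-e^{-2nt^2}$, the empirical frequency of every half space is within $K\sqrt{p/n}+t$ of its probability.

The first two facts give a). By averaging over subsets, it suffices to prove b) and c) for $|J|=m$.

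For $u\neq0$, the slab $|u^Tx-b|\le a\|u\|/20$ has probability at most $a/20$. By the third fact with $t=a/100$, no such slab contains more than $m/2$ cases. So the average $Q$ in b) is at least $a^2\|u\|^2/800$. Also $b^2\le2Q+18(n/m)\|u\|^2$ by a). These inequalities give b).

Let $X_J$ have rows $x_i^T$, $i\in J$, and singular values $\nu_1,\dots,\nu_p$. The function $f=\{\sum(\nu_i-\sqrt m)^2\}^{1/2}$ is 1-Lipschitz in $X_J$ by Mirsky's inequality, and

$$Ef^2\le m^{-1}E\|X_J^TX_J-mI\|_F^2=p(p+1).$$

Thus $f\le p+1+2\sqrt n$ for all $J$, except with probability $2^ne^{-2n}$. Using a), the norm in c) is

$$\sum|\nu_i^2/m-1|\le\sqrt p\,f\,(3\sqrt n+\sqrt m)/m\le K\delta p.$$

Part d) follows from Hoeffding's inequality and a union bound over at most $np$ pairs $(M,j)$. □

The next lemma describes one step. Part b) limits which cases can enter the new half set, and part c) shows that the limit is nearly attained.

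**Lemma 2.** Let $H$ be a set of at least $h$ cases, $c$ of them clean, with mean $T$ and covariance matrix $C$. Let $H'$ be the next half set.

a) $\lambda_p(C)\ge1/K$ and $\det C\ge(c/|H|)^pe^{-K\delta p}\lambda_1(C)$.

b) Every case $w$ in $H'$ satisfies $(v^Tw)^2\le(q_+/c)\sum_{i\in H}(v^Tw_i)^2$ for all $v$.

c) Suppose the outliers have the form $t_ie$ for a unit vector $e$. Let

$$N(H)=\min_b\Big\{\kappa c(1+b^2)+\sum_{\text{outliers in }H}(t_i-b)^2\Big\}.$$

Then $\lambda_1(C)\ge N(H)/|H|$, $\lambda_p(C)\le K$, and $H'$ contains every outlier with $t_i^2\le q_-N(H)/c$.

**Proof.** Let $\bar x$ and $S$ be the mean and covariance matrix of the clean cases in $H$. Lemma 1 gives $\|\bar x\|\le K$, $\kappa I\preceq S\preceq KI$ and $\|S-I\|_*\le K\delta p$. Hence $\operatorname{tr}S^{-1}=p+O(\delta p)$. Put

$$A=\frac{|H|}{c}C=S+(\bar x-T)(\bar x-T)^T+\frac1c\sum_{\text{outliers in }H}(w_i-T)(w_i-T)^T. \tag{2}$$

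Since $\lambda_i(A)\ge\lambda_i(S)$, we have $\det A\ge\lambda_1(A)\det S/\lambda_1(S)$. Also $\det S\ge(p/\operatorname{tr}S^{-1})^p\ge e^{-K\delta p}$. This proves a).

The step orders the cases by $D^2(w)=(w-T)^TA^{-1}(w-T)$. By (2), $D(\bar x)\le1$, so $D(0)\le K$. Expanding the square and applying Lemma 1 shows that, for any set $J$ of at least $m$ clean cases,

$$|J|^{-1}\sum_{i\in J}D^2(x_i)=\operatorname{tr}A^{-1}+O(\delta p). \tag{3}$$

Take $J$ to be the clean cases outside $H'$. Since $\operatorname{tr}A^{-1}\le\operatorname{tr}S^{-1}$, every $w$ in $H'$ has $1+D^2(w)\le q_+$. By the Cauchy–Schwarz inequality,

$$(v^Tw)^2\le\{1+D^2(w)\}\{(v^TT)^2+v^TAv\}\le\frac{q_+}{c}\sum_{i\in H}(v^Tw_i)^2,$$

which is b).

In c), $T$ lies in the span of $\bar x$ and $e$, so $A-S$ has rank at most two. Hence $\lambda_p(C)\le K$ and $\operatorname{tr}A^{-1}\ge\operatorname{tr}S^{-1}-2/\kappa$. Applying (3) to the clean cases in $H'$ shows that some case in $H'$ has $D^2\ge p-K\delta p$.

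If $u^Te=1$, then Lemma 1b with $b=u^TT$ gives $c\,u^TAu\ge N(H)$. Taking $u=e$ bounds $\lambda_1(C)$, and minimizing over $u$ gives $e^TA^{-1}e\le c/N(H)$. So an outlier with $t_i^2\le q_-N(H)/c$ has

$$D^2\le(\sqrt{q_-}+K)^2<p-K\delta p$$

when $K_1$ is large. It therefore belongs to $H'$. □

Two lower bounds on $N(H)$ will be used. If $H$ contains a collection $G$ of outliers that is symmetric about 0, or contains an outlier $te$, then respectively

$$N(H)\ge\kappa c+\sum_{i\in G}t_i^2\qquad\text{or}\qquad N(H)\ge t^2/2. \tag{4}$$

The second bound uses $\kappa c\ge1$.

Outliers can now be arranged like the rungs of a ladder. The current ellipsoid extends about $\sqrt p$ standard deviations along $e$. A rung just inside its tip increases the variance along $e$, and the next ellipsoid reaches the next rung. For integers $0\le M_0\le M_1\le\cdots\le d$, write

$$\sigma_j=\frac{M_j-M_{j-1}}{h-M_{j-1}},\qquad M_{-1}=0.$$

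**Lemma 3.** Let $M_0\le\cdots\le M_\ell\le d$ be even. Suppose that either $M_0=t_0=0$, or $M_0\ge h/q_-$ and $t_0\ge0$. Define

$$N_0=\kappa(h-d)+M_0t_0^2,\qquad t_j^2=\frac{q_-N_{j-1}}{h-M_{j-1}},\qquad N_j=N_{j-1}(1+q_-\sigma_j).$$

Replace the first $M_\ell$ cases by rungs $0,\dots,\ell$, where rung $j$ has $M_j-M_{j-1}$ outliers split equally between $\pm t_je$. If the half set $H_0$ contains rung 0, then $H_j$ contains rungs $0,\dots,\min(j,\ell)$, and $B(C_j)\ge N_\ell/h$ for all $j\ge\ell$.

**Proof.** The $t_j$ are nondecreasing, and $N_j=N_{j-1}+(M_j-M_{j-1})t_j^2$. If a half set $H$ contains rungs $0,\dots,i$, then $h-d\le c\le h-M_i$, and $N(H)\ge N_i$ by (4). By Lemma 2c, the next half set contains rungs $0,\dots,\min(i+1,\ell)$. Induction and the eigenvalue bound in Lemma 2c finish the proof. □

It remains to divide the outliers among the rungs.

**Lemma 4.** a) $F_k(x)$ is nondecreasing in $k$ and in $x\ge0$, and $\prod_{j=1}^k(1+x\sigma_j)\le F_k(x)$.

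b) Let $1\le k\le\infty$, $\delta d\ge1$ and $\ell=\min(k,\lfloor\delta d\rfloor)$. There are even integers $0=M_0<\cdots<M_\ell=2\lfloor d/2\rfloor$ such that

$$\sigma_j\ge(1-K\delta)(1-e^{-L/\ell})\ \ (1\le j\le\ell)\qquad\text{and}\qquad\prod_{j=1}^\ell(1+q_-\sigma_j)\ge F_k(p_-).$$

If instead $\delta d<1$, then $F_\infty(p)\le K$.

**Proof.** The function $\phi(y)=\log\{1+x(1-e^{-y})\}$ is increasing and concave, with $\phi(0)=0$ and $\phi'(0)=x$. So $\log F_k(x)=k\phi(L/k)$ increases to $Lx$. The numbers $y_j=-\log(1-\sigma_j)$ have sum at most $L$, and Jensen's inequality gives a).

For b), take $M_j=2\lfloor h(1-e^{-jL/\ell})/2\rfloor$ and put $s=1-e^{-L/\ell}$. Then $\sigma_j\ge s-4/(h-d)$, and $s\ge d/(h\ell)\ge1/(\delta h)$. Thus $\sigma_j\ge(1-K\delta)s$, and the product is at least $F_\ell(x)$ with $x=(1-K\delta)q_-$. This settles the case $\ell=k$.

Otherwise $\ell\ge\delta d/2$. Using $L\le Kd/n$ and $p/n\le\delta^2$,

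$$\log F_\ell(x)\ge\ell\Big(xs-\frac{x^2s^2}{2}\Big)\ge Lx\Big\{1-\frac{L(1+x)}{2\ell}\Big\}\ge Lx(1-K\delta)\ge Lp_-.$$

Finally, $\delta d<1$ implies $Lp\le Kd\delta^2\le K$. □

The following theorem is the main result. Its lower bound applies to every rule for choosing a starting half set, even a rule that knows $\mu$, $\Sigma$ and which cases are outliers.

**Theorem 5.** Assume (N) and let $1\le k\le\infty$.

a) For every replacement and every half set $H_0$,

$$\max\{B(T_k),B(C_k)\}\le\{18+B(T_0)+B(C_0)\}\,F_k(p_+).$$

If $H_0$ is clean, the right side is at most $KF_k(p_+)$.

b) There is one replacement such that, for every half set $H_0$ and every $j\ge k$,

$$B(C_j)\ge F_k(p_-)/K.$$

c) For finite $k$, there is one replacement such that $B(T_j)^{1/2}\ge\gamma F_k(p_-)^{1/2}/(Kk)-K$ for every half set $H_0$ and every $j\ge k$.

**Proof.** Fix a unit vector $v$. Let $O_j$ be the set of outliers that have appeared in any of $H_0,\dots,H_j$. Let $M_j=|O_j|$ and

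$$U_j=9n+\sum_{i\in O_j}(v^Tw_i)^2.$$

By Lemma 1a, $U_j\ge\sum_{i\in H_j}(v^Tw_i)^2=h\{v^TC_jv+(v^TT_j)^2\}$. The set $H_{j-1}$ has at least $h-M_{j-1}$ clean cases. So by Lemma 2b, each of the $M_j-M_{j-1}$ new outliers adds at most $q_+U_{j-1}/(h-M_{j-1})$ to the sum. Therefore

$$v^TC_kv+(v^TT_k)^2\le\frac{U_k}{h}\le\frac{U_0}{h}\prod_{j=1}^k(1+q_+\sigma_j). \tag{5}$$

Now $U_0/h\le18+B(T_0)+B(C_0)$, and a) follows from Lemma 4a. The claim for clean $H_0$ follows from Lemma 1a.

If $\delta d<1$, then $F_k(p_-)\le K$. In this case b) follows from Lemma 2a, and c) is trivial. Otherwise use Lemma 3 with $M_0=0$ and the sizes from Lemma 4b. Rung 0 is empty, so every $H_0$ qualifies, and $N_\ell/h\ge F_k(p_-)/K$. This proves b).

For c), put all of rung $\ell$ at $+t_\ell e$. The induction in Lemma 3 admits and retains this rung using only the lower rungs, so $H_j$ still contains every outlier for $j\ge\ell$. Hence

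$$e^TT_j\ge(M_\ell-M_{\ell-1})t_\ell/h-K.$$

Here $(M_\ell-M_{\ell-1})/h\ge\gamma/(Kk)$, and $t_\ell^2\ge q_-N_{\ell-1}/h\ge N_\ell/(2h)\ge F_k(p_-)/K$. □

The determinant gives no warning of this growth. Roughly, a rung multiplies one variance by $1+p\sigma_j$ and the other $p-1$ variances by $1-\sigma_j$, and the second effect pays for the first.

Notice that $\lambda_p(\Sigma^{-1}C_j)\ge1/K$ always, and that $\lambda_p(\Sigma^{-1}C_j)\le K$ whenever the outliers lie on a line through $\mu$. Thus the dispersion bounds in Theorems 5, 8 and 9 also hold, up to constants, for the condition number of $\Sigma^{-1}C$. Multiplying $C$ by a consistency factor does not help.

The leading constant can be found when the start is the true parameter. The limit $k=\infty$ can also be compared with exact MCD.

**Corollary 6.** a) Fix $k\ge0$ and $0<\gamma<1/2$, and let $d=\lfloor\gamma n\rfloor$. If $H_0$ is the half set nearest to $\mu$ in the Mahalanobis distance of $\Sigma$, then as $\delta\to0$,

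$$\sup B(C_k)=\{1+O(\delta)\}\left[p\left\{1-(1-2\gamma)^{1/(k+1)}\right\}\right]^{k+1},$$

where the constant in $O(\delta)$ depends on $k$ and $\gamma$.

b) Both exact MCD and concentration to convergence from a clean half set satisfy $\log\sup B(C)=Lp+O(\delta p)$.

**Proof.** The argument of Lemma 2 with $T=0$ and $A=I$ shows that every case in $H_0$ has $\|w\|^2\le q_+$, and that $H_0$ contains every outlier with $\|w\|^2\le q_-$. Let $s=1-e^{-L/(k+1)}$. In (5), $U_0/h\le18+q_+\sigma_0$. Lemma 4a, with $k+1$ factors and $x=q_+/18$, gives $B(C_k)\le(18+q_+s)^{k+1}$.

Conversely, take $k+1$ rungs from Lemma 4b, number them from 0, and set $t_0^2=q_-$. For small $\delta$ we have $M_0\ge h/q_-$, so Lemma 3 gives

$$B(C_k)\ge\prod_{j=0}^kq_-\sigma_j\ge\{(1-K\delta)ps\}^{k+1}.$$

Since $e^{-L}=1-2\gamma+O(1/n)$, this proves a).

The claim in b) for a clean start is Theorem 5 with $k=\infty$. Concentration leaves the MCD estimator unchanged, so Theorem 5b applies to MCD as well. A clean half set has $\det C\le(\operatorname{tr}C/p)^p\le e^{K\delta p}$ by Lemma 1c. The MCD determinant is no larger, so Lemma 2a gives $B(C_{MCD})\le e^{Lp+K\delta p}$. □

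## 3. THE MB, MBA, FCH AND DGK ESTIMATORS

The median ball is not affine equivariant. Its bias depends on $\Sigma$ through

$$\tau=\operatorname{tr}\Sigma/\lambda_p(\Sigma)\ge p,$$

with equality for spherical data. Let $r_0\le r$ be the largest Euclidean distance from MED in the starting half set. The next lemma uses the original coordinates.

**Lemma 7.** For every replacement, $\|\mathrm{MED}-\mu\|^2\le K\operatorname{tr}\Sigma$ and $\kappa\operatorname{tr}\Sigma\le r_0^2\le r^2\le K\operatorname{tr}\Sigma$. Hence every point $z$ within $r$ of MED has $B(z)\le K\tau$. If the outliers replace the first $M$ cases and are symmetric about $\mu$, then $\|\mathrm{MED}-\mu\|\le(\kappa\operatorname{tr}\Sigma)^{1/2}/4$.

**Proof.** For each $j$, at least $n/2-d\ge an$ clean cases have $|z_{ij}-\mu_j|\ge|\mathrm{MED}_j-\mu_j|$. Lemma 1a gives $\sum_i(z_{ij}-\mu_j)^2\le9n\Sigma_{jj}$, and summing over $j$ bounds MED.

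At least $m$ clean cases are at distance $r$ or more from MED, and one of them has $\|z_i-\mu\|^2\le(9n/m)\operatorname{tr}\Sigma$. This bounds $r$. The lower bound on $r_0$ follows by applying Lemma 1b, one coordinate at a time, to the clean cases in $H_0$.

In the symmetric case, suppose $\mathrm{MED}_j>\mu_j+\epsilon_j$. At most $M/2$ outliers have $j$th coordinate above $\mu_j$. So at least $(n-M)/2$ clean cases have $j$th coordinate above $\mu_j+\epsilon_j$, contrary to Lemma 1d. The other side is the same. □

**Theorem 8.** Assume (N) and $d\ge n/p$. For every $\Sigma$ and $0\le k\le\infty$, the MB attractor satisfies

$$\frac1K\,\frac{\tau}{p}\,F_{k+1}(p_-)\le\sup B(C_k)\le K\,\frac{\tau}{p}\,F_{k+1}(p_+).$$

The upper bound also holds for $B(T_k)$, and it does not require $d\ge n/p$.

**Proof.** By Lemma 7, the first factor in (5) satisfies

$$U_0/h\le18+K\tau M_0/h\le K(\tau/p)(1+q_+\sigma_0).$$

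Lemma 4a with $k+1$ factors gives the upper bound.

For the lower bound, note that $\delta d\ge1$. Take sizes $M'_1<\cdots<M'_\ell$ from Lemma 4b, with $k+1$ in place of $k$. Let $i$ be the first index with $M'_i\ge h/q_-$. It exists because $M_\ell'\ge n/p-1$. The first $i-1$ factors of the product in Lemma 4b have product at most $\exp\{q_-M'_{i-1}/(h-d)\}\le K$. The $i$th factor is at most $KpM'_i/h$.

Merge the first $i$ rungs into rung 0, with $M_0=M_i'$ and $t_0^2=\kappa\tau/4$. At most $k$ rungs remain. Let $e$ be an eigenvector for the smallest eigenvalue of $\Sigma$. In the original coordinates, rung 0 is at distance $(\kappa\operatorname{tr}\Sigma)^{1/2}/2$ from $\mu$. By Lemma 7, its distance from MED is less than $r_0$, so it lies in $H_0$.

Finally, $N_0/h\ge\kappa\tau M_0/(4h)$, which is at least $\tau/(Kp)$ times the product of the $i$ merged factors. Lemma 3 gives the lower bound. □

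For fixed $k$ and $\gamma>0$, the maximum bias of MB is therefore of exact order $\tau p^k$. The same is true of the largest $\|w\|^2$ that an outlier in $H_k$ can have. The upper bound follows from Lemma 2b and (5), or from Lemma 7 if $k=0$. The lower bound holds because $B(C_k)\le18+\max\|w\|^2$, the maximum being over those outliers. For spherical data, the start excludes all outliers beyond a distance of order $\sqrt p$, while five steps can admit outliers at a distance of order $p^3$.

Still, this bias is polynomial in $p$. The next theorem shows that screening by the determinant gives up the guarantee. The location criterion of FCH restores it for $T$ but not for $C$. Let $(T_A,C_A)$ be the attractor used, where MB takes $k\ge0$ steps and DGK takes any positive number of steps.

**Theorem 9.** Assume (N). There is a constant $K_2=K_2(\gamma_0)$ such that, if $\operatorname{tr}\Sigma\ge K_2\lambda_1(\Sigma)$ and $\lambda_1(\Sigma)/\lambda_p(\Sigma)\le e^{\sqrt p}$, then the following hold.

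a) For both MBA and FCH, $\sup B(C_A)\ge e^{Lp-K\delta p}$.

b) For MBA, $1+\sup B(T_A)\ge e^{Lp-K\delta p}$.

c) For FCH, $\sup B(T_A)\le K\{\tau+(\tau/p)F_{k+1}(p_+)\}$. This part holds for every $\Sigma$.

**Proof.** FCH returns either the MB location or a point within $r$ of MED. So c) follows from Theorem 8 and Lemma 7.

Let $t^2=e^{Lp-K_3\delta p}$, with $K_3$ to be chosen. If $t^2\le e^{3\delta p}$, then a) and b) hold for large $K$, since $B(C_A)\ge1/K$. So suppose $t^2>e^{3\delta p}$. Then $d\ge\delta n/K$. Also $\tau\le e^{2\delta p}$, so $t^2\ge e^{\sqrt p}\tau$.

Replace the first $M=6\lfloor d/6\rfloor$ cases. For a), put half of the outliers at each of $\pm te$. For b), put two thirds at $te$ and one third at $-te$.

The median ball contains no outlier, by Lemma 7. A step from a clean half set admits only cases with $\|w\|^2\le18q_+<t^2$, by Lemma 2b. Thus the MB attractor is clean, and its determinant is at least $e^{-K\delta p}$ by Lemma 2a.

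If $H$ contains all the outliers, then (4) gives $q_-N(H)/c\ge2q_-Mt^2/(3n)\ge t^2$. Hence every DGK half set contains all the outliers. Its covariance matrix $C$ has $e^TCe\le18+t^2$. By Lemma 1c, the trace of $C$ on the orthogonal complement of $e$ is at most $(1-M/h)(1+K\delta)p$. Hadamard's inequality and the arithmetic–geometric mean inequality give

$$\det C\le(18+t^2)\Big\{\Big(1-\frac Mh\Big)\frac{(1+K\delta)p}{p-1}\Big\}^{p-1}\le e^{(K-K_3)\delta p}.$$

The constants $K$ in the two determinant bounds do not depend on $K_3$. So for large $K_3$, MBA uses DGK. Then $B(C_A)\ge2Mt^2/(3h)\ge\delta t^2/K$, and in the second configuration $e^TT_A\ge\delta t/K-K$. Since $\delta^2\ge e^{-\delta p}$, this proves a) and b) for MBA.

In the symmetric configuration the standardized DGK location has norm at most $K$. In the original coordinates, its distance from $\mu$ is at most $K\lambda_1(\Sigma)^{1/2}\le(\kappa\operatorname{tr}\Sigma)^{1/2}/2$ when $K_2$ is large. By Lemma 7 it is within $r$ of MED, so FCH also uses DGK. □

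One more comparison gives FCH a dispersion bias that is polynomial in $p$ and $\tau$ for fixed $k$.

**Corollary 10.** Modify FCH so that DGK is also refused when its covariance matrix, in the original coordinates, has largest eigenvalue above $3r^2$. Under (N), the bound in Theorem 9c then holds for both $B(T_A)$ and $B(C_A)$. If instead $p$ and the numbers of steps are fixed and the data are a clean normal sample, the modified estimator equals FCH with probability tending to one as $n\to\infty$.

**Proof.** If DGK is used, then $B(C_A)\le3r^2/\lambda_p(\Sigma)\le K\tau$ by Lemma 7. If MB is used, Theorem 8 applies.

For clean normal data, the DGK matrix converges in probability to $\alpha\Sigma$ (Lopuhaä 1999; Olive and Hawkins 2008, Lemma 2). Here $\alpha<1$ is the variance of a coordinate of $N_p(0,I)$ truncated to its central ball of probability one half. Also $r^2$ converges to the median of $\|z_1-\mu\|^2$, which is at least $\chi^2_{1,0.5}\lambda_1(\Sigma)>\lambda_1(\Sigma)/3$. □

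Lemma 2 also determines the breakdown value of DGK. Let $d_k^*$ be the smallest number of outliers for which $B(T_k)+B(C_k)$ is unbounded. Implosion with so few outliers is excluded by Lemma 2a.

**Theorem 11.** Assume (N) with $\gamma_0=1/4$, and let $1\le k\le\infty$. If $k\le n/(2p_+)$, then $d^*_k=k+1$. Otherwise

$$n/(2p_+)\le d_k^*\le n/(2p_-).$$

In particular, DGK iterated to convergence has breakdown value $\{1+O(\delta)\}/(2p)$.

**Proof.** Suppose $d\le n/(2p_+)$, so that $\theta=dq_+/(h-d)<1$. Let $\rho_j$ be the largest $\|w\|^2$ among the outliers in $H_j$, or 0 if there are none. Lemmas 1a and 2b give

$$\rho_{j+1}\le\beta+\theta\rho_j,\qquad\beta=9nq_+/(h-d).$$

Thus $\rho_{j+1}>\beta/(1-\theta)$ implies $\rho_j>\rho_{j+1}$. If $\rho_j>\beta/(1-\theta)$, it follows that $\rho_0>\cdots>\rho_j>0$, which requires $j+1$ distinct outliers. So $(T_j,C_j)$ is bounded for all $j\ge d$. This proves both lower bounds.

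For $k\le n/(2p_+)$, place single outliers at $Re,R^2e,\dots,R^{k+1}e$, where $R^2\ge2n$. By (4) and Lemma 2c, if $H_j$ contains $R^ie$ with $i\ge2$, then $H_{j+1}$ contains $R^{i-1}e$. Since $H_0$ contains every case, $H_k$ contains $Re$. Then $B(C_k)\ge R^2/(2h)$ and $e^TT_k\ge R/h-K$. Letting $R\to\infty$ gives $d_k^*\le k+1$.

For any $k$, let $M$ be the smallest even integer with $M\ge h/q_-$. Split $M$ outliers equally between $\pm Re$. Add one outlier at $Re$ and one at $R^2e$. The last of these masks the others, so $H_1$ contains all outliers at $\pm Re$. Any half set containing them has $q_-N(H)/c\ge q_-MR^2/h\ge R^2$, so they are never removed. Both biases are again unbounded, and $M+2\le n/(2p_-)$ when $K_0$ is large. □

Hence the ten step DGK estimator is broken by eleven outliers, however large the sample is.

## 4. NUMERICAL VALUES

Table 1 evaluates $F_{k+1}(p)$, the expression in Theorem 8 for spherical data, at $d/h=0.4$. The entries are values of (1). They are not simulation results, and they omit the constant $K$ and the difference between $p$ and $p_\pm$. The last column is also the exponential rate for exact MCD.

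Olive and Hawkins (2008) simulated a point mass on the major axis with $p=20$ and $\gamma=0.2$. FCH exposed it in every run at distance 50, while MBA did so in only 24% of the runs at distance 10000. Our constants are not explicit, so the theorems make no numerical prediction at $p=20$. The contrast does agree with parts b) and c) of Theorem 9. The proof of part a) shows that, in high dimensions, FCH loses this advantage when the point mass is split between the two ends of the axis.

## 5. CONCLUSIONS

For normal data with $p$ and $n/p$ large, the number of concentration steps determines the worst case accuracy of an attractor with a good start. A fixed number of steps gives polynomial bias of known order. Iterating to convergence gives the exponential rate of exact MCD, and no start or collection of starts prevents this. The number of steps should therefore be treated as a robustness parameter, and attractors should be screened by their largest eigenvalue as well as by determinant and location.

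The results concern raw attractors with half coverage. They do not cover the CMVE estimator or a final reweighting step. For the dispersion of MBA and FCH only a lower bound has been proved. Explicit constants for small $p$, and the corresponding rates for heavy tailed elliptical distributions, remain open.

## REFERENCES

Adrover, J., and Yohai, V. (2002), "Projection Estimates of Multivariate Location," *The Annals of Statistics*, 30, 1760-1781.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Croux, C., Dehon, C., and Yadine, A. (2010), "The k-Step Spatial Sign Covariance Matrix," *Advances in Data Analysis and Classification*, 4, 137-150.

Devlin, S. J., Gnanadesikan, R., and Kettenring, J. R. (1981), "Robust Estimation of Dispersion Matrices and Principal Components," *Journal of the American Statistical Association*, 76, 354-362.

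Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. (2019), "Robust Estimators in High-Dimensions Without the Computational Intractability," *SIAM Journal on Computing*, 48, 742-864.

Donoho, D. L. (1982), "Breakdown Properties of Multivariate Location Estimators," Ph.D. qualifying paper, Harvard University.

Hawkins, D. M., and Olive, D. J. (1999), "Improved Feasible Solution Algorithms for High Breakdown Estimation," *Computational Statistics and Data Analysis*, 30, 1-11.

Hubert, M., Rousseeuw, P. J., and Verdonck, T. (2012), "A Deterministic Algorithm for Robust Location and Scatter," *Journal of Computational and Graphical Statistics*, 21, 618-637.

Kloft, M., and Laskov, P. (2012), "Security Analysis of Online Centroid Anomaly Detection," *Journal of Machine Learning Research*, 13, 3681-3724.

Lopuhaä, H. P. (1999), "Asymptotics of Reweighted Estimators of Multivariate Location and Scatter," *The Annals of Statistics*, 27, 1638-1665.

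Olive, D. J. (2004), "A Resistant Estimator of Multivariate Location and Dispersion," *Computational Statistics and Data Analysis*, 46, 99-102.

Olive, D. J., and Hawkins, D. M. (2008), "High Breakdown Multivariate Estimators," preprint.

Rousseeuw, P. J. (1984), "Least Median of Squares Regression," *Journal of the American Statistical Association*, 79, 871-880.

Rousseeuw, P. J., and Croux, C. (1994), "The Bias of k-Step M-Estimators," *Statistics and Probability Letters*, 20, 411-420.

Rousseeuw, P. J., and Leroy, A. M. (1987), *Robust Regression and Outlier Detection*, New York: Wiley.

Rousseeuw, P. J., and Van Driessen, K. (1999), "A Fast Algorithm for the Minimum Covariance Determinant Estimator," *Technometrics*, 41, 212-223.

Steinhardt, J., Charikar, M., and Valiant, G. (2018), "Resilience: A Criterion for Learning in the Presence of Arbitrary Outliers," *Proceedings of the 9th Innovations in Theoretical Computer Science Conference*.

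Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Zhang, M., Song, Y., and Dai, W. (2023), "Fast Robust Location and Scatter Estimation: A Depth-Based Method," arXiv:2305.07813.

**Table 1: Values of $F_{k+1}(p)$ for 20% Contamination**

| $p$ | $k=0$ | $k=1$ | $k=5$ | $k=10$ | $k=\infty$ |
|---|---|---|---|---|---|
| 20 | 9 | 30 | 333 | $1.2\times10^3$ | $2.7\times10^4$ |
| 40 | 17 | 100 | $6.0\times10^3$ | $8.8\times10^4$ | $7.5\times10^8$ |
| 100 | 41 | 554 | $5.9\times10^5$ | $1.5\times10^8$ | $1.5\times10^{22}$ |
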